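# Replica Symmetry Breaking in the Large Deviations of the Bootstrapped Lasso at Large Sample Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability selection (SS) fits the lasso to bootstrap samples of a fixed data set. The cost function is convex, and typical bootstrap samples are described by a replica symmetric (RS) theory. We ask whether convexity also protects replica symmetry for atypical samples, and prove that it does not. We consider the linear model with iid Gaussian covariates and Gaussian noise, with $M$ data points, $N$ variables, $N\to\infty$, and a sufficiently large ratio $M/N\to\alpha$. Each bootstrap sample is weighted by the power $n_2>0$ of its partition function at inverse temperature $\beta$. For $n_2\beta$ of order $\alpha^{2/5}$, we obtain the generating function of the free energy, conditioned on the data, up to an error $o(\alpha^{3/5})$. Its leading high-dimensional correction changes from an RS form to a one-step replica symmetry breaking form at $n_2\beta\Delta=2(\alpha/3)^{2/5}$, where $\Delta$ is the noise variance. For $n_2=1$, we also prove that the distance between two replicas concentrates at any fixed factor below this threshold, and does not concentrate at any fixed factor above it. For knockoffs with $n_2=1$, in the same scaling, the replicas stay close on both sides.

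## 1. Introduction

Ensemble methods for variable selection run a randomized algorithm many times on one data set. SS [2] randomizes by resampling the data, and the derandomized knockoff (dKO) [3] randomizes by adding artificial variables. There are thus two levels of randomness: the data $D$, and the algorithmic randomness $D^*$.

Typical draws of $D^*$ have been studied in detail. Malzahn and Opper [4] and Obuchi and Kabashima [5] averaged over bootstrap samples with the replica method. Koriyama et al. [6] derived the risk of subsampled convex estimators rigorously. Takahashi [1] treated SS and dKO together, using a replicated system with two replica numbers $(n_1,n_2)$. He sends both to zero, and leaves out replica symmetry breaking (RSB) because the cost functions are convex. He also observes that keeping $n_2\ne0$ gives the large deviations with respect to $D^*$, but does not evaluate them.

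These two remarks suggest a question. *Does convexity still imply replica symmetry when $n_2\neq0$?* In this paper we show that it does not for the bootstrap, and we locate the transition with its sharp constant at large $\alpha$. Every single bootstrap problem remains convex. What becomes glassy is the competition between bootstrap samples with an unusually small cost.

Large deviations of the bootstrap are classical in fixed dimension [7]. In the proportional regime, the closest work we know is that of Bartolucci et al. [8]. They give a replica calculation of the large deviations of the optimal ridge and lasso costs with respect to the data. Our problem is conditioned on the data, and our results are rigorous. We know of no earlier evaluation of the generating function proposed in [1], or proof of RSB in it.

Several ingredients are known. The bootstrap average produces the objective of modal regression [9], and the link between data weights and nonconvex losses is familiar in robust statistics [10]. We reduce this objective to a Gaussian random potential with quadratic confinement. The transition of that model and its Hessian gap were found in [11–13]; see [14, 15] for rigorous work. Our reduction uses the Lindeberg method for maxima [16, 17], and we evaluate the Gaussian model by the ground state formula for spherical spin glasses [18, 19]. The new points are the reduction itself and the proof of RS and RSB in the original, non-Gaussian system at fixed $\alpha$. The latter does not follow from the reduction, whose error does not vanish with $N$.

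Sec. 2 describes the model, and Sec. 3 defines the replicated system. Sec. 4 presents the results, which are discussed in Sec. 5. The proofs are in the appendices.

### 1.1 Notations

| Notation | Description |
|---|---|
| $\lvert v\rvert$, $\lVert v\rVert_1$, $\lVert A\rVert$ | Euclidean, $\ell_1$ and operator norms |
| $c,C$ | positive constants independent of $N$ and $\alpha$ |
| $c_\alpha,C_\alpha$ | positive constants that may depend on $\alpha$ |
| $O(\cdot)$, $\asymp$ | bounds with constants $c,C$, for large $\alpha$ and then large $N$ |
| $o(1)$ | bounded, for large $N$, by a number that vanishes as $\alpha\to\infty$ |
| overwhelmingly | with probability at least $1-e^{-c_\alpha N}$ for large $N$ |
| $\phi,\ \psi,\ k$ | $\phi(z)=e^{-z^2/2}$, $\ \psi(z)=\int_0^z\phi$, $\ k(s)=(1+s)^{-1/2}$ |

## 2. Setup

### 2.1 Data generation process

The data $D=\{(x_i,y_i)\}_{i=1}^M$ are iid, with
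$$y_i=x_i\cdot w_0+\epsilon_i,\qquad x_i\sim\mathcal N(0,I_N/N),\qquad \epsilon_i\sim\mathcal N(0,\Delta).$$
The noise is independent of the covariates, $\Delta>0$, and $M/N\to\alpha$. The signal is any deterministic sequence with $\|w_0\|_1\le CN$. This covers almost every realization of the Gauss–Bernoulli signal of [1].

### 2.2 Algorithms

In SS, $D^*$ consists of $M_B$ draws $(x_j^*,y_j^*)$ from $D$ with replacement, where $M_B/M\to\mu_B\in(0,\infty)$. The cost function is
$$\mathcal L(w)=\frac12\sum_{j=1}^{M_B}(y_j^*-x_j^*\cdot w)^2+\lambda\|w\|_1,\qquad\lambda>0 .$$
In dKO, $D^*=\tilde X$ is an independent copy of the design matrix $X$, and
$$\mathcal L(w,\tilde w)=\tfrac12|y-Xw-\tilde X\tilde w|^2+\lambda(\|w\|_1+\|\tilde w\|_1).$$

## 3. Replicated System

### 3.1 Statistical mechanics formulation

Let $Z=\int e^{-\beta\mathcal L}$ be the partition function and $p_{\rm B}=e^{-\beta\mathcal L}/Z$ the Boltzmann distribution. The generating function in the appendix of [1], and the associated tilted distribution, are
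$$g=\frac1N\log\mathbb E_{D^*}[Z^{n_2}],\qquad 
\nu_D=\frac{\mathbb E_{D^*}[Z^{n_2}p_{\rm B}]}{\mathbb E_{D^*}[Z^{n_2}]}.$$
A positive $n_2$ favors draws of $D^*$ with low free energy. We write $t=n_2\beta$ for the strength of this tilt.

In the replicated system of [1], two replicas with different first indices have a joint law proportional to $\mathbb E_D[e^{n_1Ng}\,\nu_D\otimes\nu_D]$. At $n_1\to0$ this law is
$$\mathbf P=\mathbb E_D[\nu_D\otimes\nu_D].$$
We work directly with $\mathbf P$, so no analytic continuation is needed. We write $\mathbf E$ for its expectation and $\langle\cdot\rangle$ for the expectation given $D$. The order parameter is the scaled distance between the two replicas,
$$d=\frac{t}{2N}|w^1-w^2|^2 .$$
Replica symmetry requires that $d$ concentrate under $\mathbf P$ as $N\to\infty$.

### 3.2 Scaling regime

Fix $\mu_B,\lambda,\Delta,n_2$ and a number $\kappa>0$. Choose $\beta$ so that
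$$t\Delta=2\left(\frac{\kappa\alpha}{3}\right)^{2/5}. \tag{1}$$
All statements below hold for every $\alpha\ge\alpha_0$, with $N\to\infty$ at fixed $\alpha$. The constants, including $\alpha_0$, may depend on the fixed parameters and on the bound for $\|w_0\|_1/N$.

## 4. Mean-field Picture

### 4.1 SS

Since the bootstrap draws are independent,
$$\mathbb E_{D^*}\big[e^{-t\mathcal L(w)}\big]=\Big(\frac1M\sum_{i=1}^Me^{-t(y_i-x_i\cdot w)^2/2}\Big)^{M_B}e^{-t\lambda\|w\|_1}. \tag{2}$$
Up to normalization, the average in parentheses is a kernel estimate of the density of the residuals at zero, with bandwidth $t^{-1/2}$. Its mean is peaked at $w_0$, while its fluctuation becomes rougher as $t$ grows. In the regime (1), the curvatures of these two parts are comparable.

Define
$$\mathcal E(\kappa)=\frac\kappa3+\frac12\min_{\omega\ge0,\ 0\le\theta<1}\omega\theta\,[h(\theta)-\kappa j(\omega)], \tag{3}$$
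where
$$h(\theta)=\frac{-\log(1-\theta)-\theta}{\theta^2},\qquad j(\omega)=\frac{4}{3\omega^2}\Big(k(\omega)-1+\frac\omega2\Big),\qquad h(0)=j(0)=\frac12 .$$
The choice $\theta=0$ is the RS ansatz, and $\theta,\omega>0$ is the one-step RSB ansatz.

**Theorem 1.** *Consider SS with any fixed $n_2>0$ and $\kappa>0$, in the regime (1) with $\alpha\ge\alpha_0$. Overwhelmingly,*
$$g=-\frac{\mu_B\alpha}{2}\log(1+t\Delta)+\frac{\mu_B\alpha}{t\Delta}\Big(\mathcal E(\kappa)+O(\alpha^{-1/15})\Big). \tag{4}$$
*The same formula holds for the zero-temperature generating function $N^{-1}\log\mathbb E_{D^*}[e^{-t\min\mathcal L}]$.*

*We have $\mathcal E(\kappa)=\kappa/3$ for $\kappa\le1$ and $\mathcal E(\kappa)<\kappa/3$ for $\kappa>1$. As $\kappa\downarrow1$,*
$$\mathcal E(\kappa)=\frac\kappa3-\frac{(\kappa-1)^3}{60}+O((\kappa-1)^4).$$

The first term of (4) is the classical value, obtained by keeping $w=w_0$. The second term, of order $\alpha^{3/5}$, is the gain from adapting $N$ parameters to the data. Its coefficient has a third-order transition at $\kappa=1$. The next result shows that replica symmetry itself is lost there.

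**Theorem 2.** *Consider SS with $n_2=1$, in the regime (1) with $\alpha\ge\alpha_0$. The following hold for all large $N$.*

*(i) If $\kappa<1$, then $\operatorname{Var}_{\mathbf P}(d)\le C_\alpha/N$.*

*(ii) If $\kappa>1$, there is $d_0>0$, independent of $\alpha$ and $N$, such that*
$$\mathbf E[d]\le C\alpha^{-3/5},\qquad \mathbf P(d\ge d_0)\ge c\,\alpha^{-3/5}.$$
*In particular, $\liminf_{N\to\infty}\operatorname{Var}_{\mathbf P}(d)>0$.*

Above the threshold, two replicas are usually very close. However, they are far apart with a probability that does not vanish as $N\to\infty$.

### 4.2 dKO

For knockoffs, distant replicas are exponentially unlikely at every $\kappa$.

**Proposition 3.** *Consider dKO with $n_2=1$ and any fixed $\kappa>0$, in the regime (1) with $\alpha\ge\alpha_0$. Let $d$ be computed from the coefficients $w$ of the original variables. Then $d\le C\alpha^{-3/5}$ overwhelmingly under $\mathbf P$.*

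The reason is that averaging over $\tilde X$ only changes the effective noise variance. Given $|\tilde w|$, the law of $w$ remains log-concave.

## 5. Summary and Discussion

We evaluated the generating function of the bootstrapped lasso at large sample ratio, and found a glass transition at
$$n_2\beta\Delta=2(\alpha/3)^{2/5}.$$
To this order, the threshold does not depend on the signal, the regularization parameter or the resampling rate. In particular, the oversampling considered in [1] does not postpone it.

The results do not conflict with the typical-case analysis of [1], where $n_2\to0$ is taken at fixed $\beta$. They show that convexity of the cost function cannot justify the RS ansatz away from that limit.

Some cases remain open. Theorem 1 covers every $n_2>0$, but Theorem 2 covers only $n_2=1$. We have not treated $n_2<0$, small $\alpha$, or the exact position of the transition at finite $\alpha$. Proposition 3 excludes distant replicas for dKO, but does not address fluctuations of $d$ on smaller scales.

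## Appendix A: The Gaussian landscape

Put $b=\frac{4\kappa}3k$, so that $b'(0)=-2\kappa/3$ and $b''(s)=\kappa(1+s)^{-5/2}$. Let $G$ be the centered Gaussian field on $\mathbb R^N$ with
$$\mathbb E[G(u)G(u')]=N^{-1}b(|u-u'|^2/2).$$
It exists because $k$ is a mixture of decaying exponentials. Its increments have variance at most $C|u-u'|^2/N$. Dudley's entropy bound therefore gives, for $\varepsilon\le R$,
$$\mathbb E\sup_{|u|,|u'|\le R,\ |u-u'|\le\varepsilon}|G(u)-G(u')|\le C\varepsilon\sqrt{\log(3R/\varepsilon)}. \tag{A1}$$
Write $\mathcal G(u)=G(u)-|u|^2/2$.

**Lemma 4.**

*(a) $\mathcal E$ has the properties stated in Theorem 1.*

*(b) If $R^2\ge2\kappa/3$, then $\mathbb E\max_{|u|\le R}\mathcal G(u)\to\mathcal E(\kappa)$ as $N\to\infty$.*

*(c) $\mathcal E$ is differentiable, and $\mathcal E(\kappa)-\kappa\mathcal E'(\kappa)>0$ for $\kappa>1$.*

*(d) If $\kappa<1$ and $r\ge0$, then*
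$$\mathbb E\sup_{m\in\mathbb R^N,\ |v|=r}[\mathcal G(m+v)+\mathcal G(m-v)]\le\frac{2\kappa}3-(1-\sqrt\kappa)^2r^2 .$$

*Proof of (a).* The function $h$ increases from $1/2$ to $\infty$. The function $j(\omega)=\int_0^1(1+\omega s)^{-5/2}(1-s)\,ds$ decreases from $1/2$ to $0$. Hence the minimum in (3) is zero for $\kappa\le1$. For $\kappa>1$ it is negative and is attained at an interior point.

As $\kappa\downarrow1$, negativity forces $\theta,\omega=O(\kappa-1)$. The objective is then
$$\omega\theta\Big[\frac\theta3+\frac{5\omega}{12}-\frac{\kappa-1}2\Big]+O((\kappa-1)^4).$$
The first term has minimum $-(\kappa-1)^3/30$.

*Proof of (b).* On the sphere $|u|^2=\rho$, the covariance of $G$ is $\xi(u\cdot u')/N$ with $\xi(q)=b(\rho-q)$. This power series has positive coefficients and radius of convergence $1+\rho$. The ground state formula for spherical mixed $p$-spin models [18, 19] reads
$$\lim_{N\to\infty}\mathbb E\max_{|u|^2=\rho}G(u)=\frac12\inf_\zeta\Big\{\xi'(0)\zeta(0)+\int_0^\rho\Big(\xi''\zeta+\frac1\zeta\Big)dq\Big\},$$
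where $\zeta$ ranges over positive, continuous, concave, nonincreasing functions.

The cited formula is stated for a deterministic external field and rapidly decaying coefficients. It applies here for the following reasons. The constant term of $\xi$ does not affect the expected maximum. The linear term is an independent field whose length concentrates. Finally, truncating the series changes the left side by at most $\sqrt{\rho\,\xi_{\rm tail}'(\rho)}$, by the Sudakov–Fernique inequality. It changes the right side by $O(\xi'_{\rm tail}(\rho))$, since $\xi'(0)>0$ keeps near-minimizers bounded.

With $\chi(s)=\zeta(\rho-s)$, the limiting maximum of $\mathcal G$ on the sphere is $\inf_\chi\mathcal P_\rho(\chi)$, where
$$2\mathcal P_\rho(\chi)=-b'(\rho)\chi(\rho)+\int_0^\rho\Big(b''\chi+\frac1\chi-1\Big)ds$$
and $\chi$ is positive, concave and nondecreasing. By (A1) and Gaussian concentration, the limiting maximum on the ball is $\sup_{\rho\le R^2}\inf_\chi\mathcal P_\rho(\chi)$.

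For $\chi(s)=1-\theta(1-s/\omega)_+$, direct integration gives
$$\mathcal P_\infty(\chi):=\frac12\int_0^\infty\Big(b''\chi+\frac1\chi-1\Big)ds=\frac\kappa3+\frac{\omega\theta}2[h(\theta)-\kappa j(\omega)].$$
Let $\bar\chi$ be a minimizer in this family, with $\bar\chi\equiv1$ if $\kappa\le1$. Since $\bar\chi$ is nondecreasing and at most one, $\mathcal P_\rho(\bar\chi)\le\mathcal P_\infty(\bar\chi)=\mathcal E(\kappa)$ for all $\rho$. This proves the upper bound.

For the lower bound, put $\Psi(s)=\int_0^s(b''-\bar\chi^{-2})$. We claim that
$$\int_0^s\Psi\le0\qquad\text{for all }s\ge0. \tag{A2}$$
This is immediate for $\kappa\le1$. For $\kappa>1$, stationarity in $\theta$ and $\omega$ gives
$$\int_0^\omega\Psi'(s)\,ds=\int_0^\omega s\Psi'(s)\,ds=0 .$$
Thus $\Psi(\omega)=\int_0^\omega\Psi=0$, and $\Psi'$ changes sign at least twice in $(0,\omega)$.

The sign of $\Psi'$ is that of $\bar\chi-\kappa^{-1/2}(1+s)^{5/4}$, which is strictly concave. Its sign pattern on the whole half-line is therefore $-,+,-$. It follows that $\Psi$ is first negative, then positive up to $\omega$, and negative afterwards. This proves (A2).

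Choose $\rho$ such that $\int_0^\rho\bar\chi^{-2}=-b'(0)$. Then $\rho\le2\kappa/3$ and $\Psi(\rho)=b'(\rho)$. For $\kappa>1$ we have $\rho>\omega$, because $\int_0^\omega\bar\chi^{-2}=b'(\omega)-b'(0)<-b'(0)$. Hence $\mathcal P_\rho(\bar\chi)=\mathcal E(\kappa)$ in all cases.

Convexity of $1/\chi$ and integration by parts now give
$$2\mathcal P_\rho(\chi)-2\mathcal P_\rho(\bar\chi)\ge-\int_0^\rho\Psi\,(\chi'-\bar\chi')=-\int_0^\rho\Psi\chi'\ge0 .$$
The last step uses (A2) and the fact that $\chi'$ is a nonnegative mixture of indicators of intervals $[0,s]$.

*Proof of (c).* By (3), $\mathcal E$ is concave in $\kappa$. By (b), it is convex in $\sqrt\kappa$. Hence its one-sided derivatives agree.

Suppose that $\kappa>1$ and that the tangent at $\kappa$ has intercept $\mathcal E-\kappa\mathcal E'\le0$. Its value at $1$ is then at most $\mathcal E(\kappa)/\kappa<1/3=\mathcal E(1)$. This contradicts concavity.

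*Proof of (d).* Let $K(m,v)=G(m+v)+G(m-v)$, $s=2r^2$ and $b_1=b'(s)-b'(0)$. Note that $0\le b_1\le\kappa s$.

The covariance of $K(m,v)$ and $K(m',v')$ has four terms. Bound the convex function $b$ below by its tangent at $0$ in the two terms with equal signs, and by its tangent at $s$ in the other two. This yields
$$N\,\mathbb E[(K(m,v)-K(m',v'))^2]\le(-4b'(0)-2b_1)|m-m'|^2+2b_1|v-v'|^2 .$$
The right side is the increment variance of a Gaussian field that is linear in $m$ and $v$. The Sudakov–Fernique inequality, which allows a common deterministic drift [20], bounds the expectation in (d) by
$$-b'(0)-\frac{b_1}2+\sqrt{b_1s}-\frac s2=\frac{2\kappa}3-\frac12(\sqrt s-\sqrt{b_1})^2 .$$
Now use $b_1\le\kappa s$. ∎

## Appendix B: Reduction to the Gaussian landscape

Put
$$\delta=(t\Delta)^{-1/2},\qquad\ell=\log(1/\delta),\qquad\eta=\delta^{1/3},\qquad\mathcal B=\{|u|\le\ell\}.$$
By (1), $1/(\alpha\delta^5)=2^{5/2}\kappa/3$. In particular $\delta\asymp\alpha^{-1/5}$.

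Change variables by $w=w_0+\sqrt{N/t}\,u$. The variables $a_i=\sqrt Nx_i$ and $e_i=\epsilon_i/\sqrt\Delta$ are standard Gaussian. Let $A$ be the matrix with rows $a_i$. Overwhelmingly, $\|A\|\le2\sqrt M$, $|e|\le2\sqrt M$ and $\max_i|x_i|^2\le2$. Define
$$z_i(u)=\frac{e_i}\delta-a_i\cdot u,\qquad S(u)=\frac1{M\delta}\sum_i\phi(z_i(u)).$$
The average in (2) equals $\delta S(u)$, and $\mathbb ES(u)=(1+\delta^2+\delta^2|u|^2)^{-1/2}$. Set
$$V(u)=\frac{S(u)-\mathbb ES(u)}{\delta^2},\qquad H(u)=\frac{S(u)-\mathbb ES(0)}{\delta^2}.$$
On $\mathcal B$ we have $H=V-|u|^2/2+O(\delta^2\ell^4)$.

For a function $F(z,W)$ and vectors $u,v$, write
$$\hat EF=\frac1{M\delta}\sum_iF(z_i(u),a_i\cdot v),\qquad\bar EF=\mathbb E[\hat EF].$$
Conditioning on a row $a$ gives
$$\bar EF=\mathbb E_a\int F(z,a\cdot v)\,e^{-\delta^2(z+a\cdot u)^2/2}\frac{dz}{\sqrt{2\pi}}. \tag{B1}$$
Replacing the exponential by $1$ costs at most $\delta^2\,\mathbb E_a\int|F|\,(z^2+(a\cdot u)^2)\,dz$.

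**Lemma 5.** *Each of the following holds overwhelmingly.*

*(a) $V(u)\le C\sqrt\ell$ for all $u\in\mathbb R^N$.*

*(b) Let $F$ be a given $\delta^{-1}$-Lipschitz function with $|F|\le K$, where $K\ge1$. For all $|u|,|v|\le2\ell$,*
$$|\hat EF-\bar EF|\le C\Big(\delta^2\sqrt{\ell\,\bar E[F^2]}+K\delta^4\ell\Big).$$

*(c) $|M^{-1}\sum_ie_i\psi(z_i(u))-\mathbb ES(u)|\le C\delta^{5/2}\sqrt\ell$ on $\mathcal B$.*

*(d) $\sum_i(a_i\cdot v)^2\,\mathbf 1(|a_i\cdot v|>\ell)\le CN\ell$ for all unit vectors $v$.*

*Proof.* (a) We use the relative Vapnik–Chervonenkis inequality [21, Sec. 5.1]. For a class of sets with shatter function $\mathsf S$, it implies that with probability at least $1-p$, every empirical frequency $P_M$ satisfies
$$P_M\le P+2\sqrt{P\varepsilon}+4\varepsilon,\qquad\varepsilon=M^{-1}\log(4\mathsf S(2M)/p).$$
Apply it with $p=e^{-N}$ to the slabs $\{|z(u)|\le s\}$. They are intersections of two half-spaces in $\mathbb R^{N+1}$, so $\varepsilon\le C\ell/\alpha$. Each has probability at most $s\delta$. Integrating with
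$$\phi(z)=\int_0^\infty\mathbf 1(|z|\le s)\,s\phi(s)\,ds$$
gives $\delta(S-\mathbb ES)\le C\delta^3\sqrt\ell$.

(b) Take a $\delta^7$-net for $(u,v)$, of size $e^{CN\ell}$. Bernstein's inequality and a union bound prove the claim on the net, since $\alpha\delta\asymp\delta^{-4}$. When $\|A\|\le2\sqrt M$, the quantities $\hat EF$, $\bar EF$ and $(\bar E[F^2])^{1/2}$ are $C\delta^{-2}$-Lipschitz in $(u,v)$. The claim therefore extends to all points.

(c) The summands are uniformly sub-Gaussian, and their mean is $\mathbb ES(u)$ by Gaussian integration by parts. Their average is overwhelmingly $C$-Lipschitz in $u$. The same net gives the bound $C\sqrt{\ell/\alpha}$.

(d) There are at most $e^{CN\ell}$ sets of $N$ rows. By the Gaussian tail bound for the operator norm, all the corresponding submatrices have squared norm at most $CN\ell$. Thus fewer than $N$ rows can satisfy $|a_i\cdot v|>\ell$, and the same bound applies to their sum of squares. ∎

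Taking $F=\phi(z+W)-\phi(z)$ in (b) gives
$$|V(u)-V(u')|\le C\sqrt\ell\,|u-u'|+C\delta^2\ell\qquad\text{on }\mathcal B. \tag{B2}$$

**Lemma 6.** *Let $T\subset\mathcal B^2$ be deterministic, compact and nonempty, and let $\tau\in[1/2,2]$. For a function $f$ on $\mathcal B$, put*
$$\mathcal M(f)=\max_{(u,u')\in T}\Big[\tau f(u)+\tau f(u')-\frac{|u|^2+|u'|^2}2\Big].$$
*Then $|\mathcal M(V)-\mathbb E\mathcal M(G)|\le\eta$ overwhelmingly.*

*Proof.* Changing one data point changes $\mathcal M(V)$ by at most $C/(M\delta^3)$. By the bounded differences inequality, it suffices to compare expectations to within $\eta/2$.

Replace $T$ by a $\delta^7$-net of size $e^{CN\ell}$. This changes both expectations by $O(\delta)$. For $G$ this follows from (A1), and for $V$ from its Lipschitz constant $C\delta^{-3}(1+\|A\|/\sqrt M)$. Next replace the maximum by $(\Lambda N)^{-1}\log\sum e^{\Lambda N(\cdot)}$ with $\Lambda=\delta^{-1/2}$. This costs $C\ell/\Lambda$.

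The random part is a sum of $M$ independent centered vectors $Y$, indexed by the net. Their coordinates satisfy
$$|Y|\le C\delta^2/N,\qquad\mathbb EY^2\le C\delta^5/N^2,\qquad\mathbb E|Y|^3\le C\delta^7/N^3 .$$
Replace them one at a time by Gaussian vectors with the same covariance. The Taylor terms of order at most two have equal expectations.

Let $[\cdot]$ denote the Gibbs average on the net with the current summand removed. Its weights are independent of $Y$. By Jensen's inequality, the third derivative along $sY$, for $0\le s\le1$, is bounded in absolute value by
$$C(\Lambda N)^2\,\big[|Y|^3e^{s\Lambda NY}\big]\,\big[e^{-s\Lambda NY}\big].$$
For the original summand, $\Lambda N|Y|\le1$. For the Gaussian one, $\Lambda NY$ has variance at most $1$. In both cases the expectation is at most $C\Lambda^2\delta^7/N$. The $M$ replacements thus cost $C\Lambda^2\delta^2$.

It remains to compare covariances. We have $\int\phi(z)\phi(z+W)\,dz=\sqrt\pi e^{-W^2/4}$. With $s=|u-u'|^2/2$, formula (B1) gives
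$$N\operatorname{Cov}(V(u),V(u'))=\frac N{M\delta^5}\Big(\frac{k(s)}{\sqrt2}+O(\delta)\Big)=b(s)+O(\delta).$$
Gaussian interpolation between the two covariances costs $C\Lambda\delta$. The total error is $O(\ell\sqrt\delta)$, which is below $\eta/2$. ∎

Take $T$ to be the diagonal and use Lemma 4(b). For each fixed $\tau$, overwhelmingly,
$$\max_{\mathcal B}\,[\tau V(u)-|u|^2/2]=\mathcal E(\tau^2\kappa)+O(\eta). \tag{B3}$$
Lemma 5(a) and the monotonicity of $\mathbb ES$ in $|u|$ give $H\le-1$ for $|u|\ge\ell/2$. Also $\mathcal E\ge0$ by Lemma 4(b). Hence $H$ has a global maximizer $u_*\in\mathcal B$, and
$$H(u_*)=\mathcal E(\kappa)+O(\eta). \tag{B4}$$

Define the set of near-maximizers
$$\mathcal O=\{u:H(u)\ge H(u_*)-\delta^{3/2}\}.$$
For $u\in\mathcal O$, (B3) gives $(\tau-1)V(u)\le\mathcal E(\tau^2\kappa)-\mathcal E(\kappa)+O(\eta)$. Let $\alpha\to\infty$, and then let $\tau\to1$ from both sides. By Lemma 4(c), uniformly on $\mathcal O$,
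$$V(u)=2\kappa\mathcal E'+o(1),\qquad|u|^2=4\kappa\mathcal E'-2\mathcal E+o(1). \tag{B5}$$

## Appendix C: Proof of Theorem 1

Apply the Gibbs variational inequality with the trial distribution $\mathcal N(w,\alpha^{-2}I_N)$. When $\max_i|x_i|^2\le2$, it gives
$$\int e^{-\beta'\mathcal L}\ge e^{-\beta'\mathcal L(w)-CN\ell},\qquad\beta'\in\{\beta,t\}, \tag{C1}$$
for every $w$ and every bootstrap sample. The same holds for the cost $\mathcal L_{1/2}$ in which $\lambda$ is replaced by $\lambda/2$.

Let $w_*$ correspond to $u_*$. Then $t\|w_*\|_1\le CN\delta^{-2}$. By (C1) and (2),
$$\mathbb E_{D^*}[Z^{n_2}]\ge e^{-CN\ell}\,\mathbb E_{D^*}[e^{-t\min\mathcal L}]\ge e^{-CN\delta^{-2}}(\delta S(u_*))^{M_B}.$$

Conversely, $Z\le e^{-\beta\min\mathcal L_{1/2}}(4/\beta\lambda)^N$, and $\beta\lambda,\,t\lambda\ge4$ for large $\alpha$. By (C1), both $Z^{n_2}$ and $e^{-t\min\mathcal L}$ are therefore at most
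$$e^{-t\min\mathcal L_{1/2}}\le e^{CN\ell}\int e^{-t\mathcal L_{1/2}} .$$
By (2), the bootstrap average of the right side is at most $e^{CN\ell}(\delta S(u_*))^{M_B}$.

Both generating functions thus equal $(M_B/N)\log(\delta S(u_*))+O(\delta^{-2})$. By (B4),
$$\log(\delta S(u_*))=-\tfrac12\log(1+\delta^{-2})+\delta^2(\mathcal E(\kappa)+O(\eta)).$$
Since $\alpha\delta^2\asymp\delta^{-3}$ and $\eta\asymp\alpha^{-1/15}$, this proves (4). The remaining claims are Lemma 4(a). ∎

## Appendix D: Proof of Theorem 2

### D.1 Localization

Let $n_2=1$, so that $t=\beta$. By (2), the density of $u$ under $\nu_D$ is proportional to $e^{\Gamma(u)}$, where
$$\Gamma=M_B\log S-U,\qquad U(u)=\beta\lambda\|w_0+\sqrt{N/\beta}\,u\|_1 .$$
Here $U$ is convex, $|\nabla U|\le CN/\delta$, and $U(0)\le CN/\delta^2$. We claim that, overwhelmingly,
$$\nu_D(\mathcal O^c)\le e^{-N}. \tag{D1}$$

Measure integrals of $e^\Gamma$ in units of $S(u_*)^{M_B}N^{-N/2}$, and recall that $M_B\delta^2\asymp N\delta^{-3}$.

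- The ball of radius $\delta^7$ around $u_*$ contributes at least $\exp(-U(0)-CN\ell/\delta)$, since $S$ is $C/\delta$-Lipschitz.
- The set $\mathcal B\setminus\mathcal O$ contributes at most $\exp(-U(0)+CN\ell/\delta-cN\delta^{-3/2})$.
- The complement of $\mathcal B$ contributes at most $\exp(-cN\delta^{-3})$, since $H\le-1$ there and $\int e^{-U}du\le N^{-N/2}$.

These three bounds prove (D1).

Exceptional events will be negligible. To see this, let $\pi$ be the Laplace probability measure proportional to $e^{-U}$. Since $\delta S\le1$, Jensen's inequality gives
$$\log\frac{d\nu_D}{d\pi}\le\frac{M_B}{2M}\int\sum_iz_i(u)^2\,d\pi .$$
As $\pi$ has exponential tails, every moment of $|u|$ under $\nu_D$ is polynomially bounded in $N$, $|e|$ and $\|A\|$. Moreover, the functions
$$f_i(u)=\frac{\partial\Gamma}{\partial z_i}=\frac{M_B}{M\delta}\,\frac{\phi'(z_i(u))}{S(u)}$$
satisfy $\sum_i|f_i|\le M_B\max_i|z_i|$.

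These bounds justify the integrations by parts below. By the Cauchy–Schwarz inequality, they also show that exponentially unlikely events contribute exponentially little to every expectation we use. When estimating such expectations, we may thus assume that the conclusions of Appendix B hold and that all replicas lie in $\mathcal O$. There
$$|u|\le C,\qquad d=\tfrac12|u^1-u^2|^2\le C,\qquad S=1+O(\delta^2),\qquad|S(u^1)-S(u^2)|\le\delta^{7/2}. \tag{D2}$$

### D.2 Replica symmetry breaking for $\kappa>1$

We derive two sum rules for $d$. Their terms linear in $d$ agree, so their difference detects distant replicas.

Use (B1) and Lemma 5(b) with $u=u^1$ and $v=u^1-u^2$. For a fixed pair, $W$ has variance $2d$ and $z(u^2)=z(u^1)+W$. Uniformly over pairs in $\mathcal O$, we obtain
$$\hat E|\phi'(z)|\le C,\qquad\hat E[z\phi'(z)]=-1+O(\delta),\qquad\hat E[\phi'(z)\phi'(z+W)]=-\frac{k'(d)}{\sqrt2}+O(\delta). \tag{D3}$$
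Now take $F=(\psi(z+W)-\psi(z))(\phi'(z+W)-\phi'(z))$. It satisfies
$$\int F\,dz=-2\sqrt\pi(1-e^{-W^2/4}),\qquad\int F^2dz\le CW^4,\qquad\int|F|(1+z^2)\,dz\le CW^2(1+W^2).$$
Hence, uniformly over the same pairs,
$$\hat EF=-\sqrt2\,(1-k(d))+O(\delta d+\delta^4\ell). \tag{D4}$$

*First sum rule.* Let superscripts denote replicas. Gaussian integration by parts in $e_i$ gives
$$\delta\,\mathbf E[e_i\psi(z_i)]=\mathbf E[\phi(z_i)]+\tfrac12\mathbf E\big[(\psi(z_i^1)-\psi(z_i^2))(f_i^1-f_i^2)\big].$$
Sum over $i$ and divide by $M\delta^3$:
$$\delta^{-2}\,\mathbf E\Big[S-\frac1M\sum_ie_i\psi(z_i)\Big]=-\frac1{2M\delta^3}\,\mathbf E\sum_i(\psi(z_i^1)-\psi(z_i^2))(f_i^1-f_i^2).$$
The left side is $2\kappa\mathcal E'+o(1)$, by Lemma 5(c) and (B5). On the right, replacing $S(u^2)$ by $S(u^1)$ costs $O(\delta^{1/2})$, by (D2) and (D3). By (D4), the right side is therefore
$$\frac{\mu_B}{\sqrt2\,\delta^3}\,\mathbf E[1-k(d)+O(\delta d)]+o(1).$$
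Since $1-k(d)\asymp d$ for $d\le C$, we conclude that
$$\mathbf E[d]\le C\delta^3,\qquad\frac{\mu_B}{\sqrt2\,\delta^3}\,\mathbf E[1-k(d)]=2\kappa\mathcal E'+o(1). \tag{D5}$$

*Second sum rule.* For fixed $u$, consider the derivative
$$\mathcal D_i=u\cdot\nabla_{a_i}+\delta|u|^2\,\partial_{e_i}.$$
It annihilates every $z_j(u)$, and hence also $f_i(u)$ and $\Gamma(u)$. For another point $u'$, it gives $\mathcal D_iz_i(u')=|u|^2-u\cdot u'$. In Gaussian integration by parts along $\mathcal D_i$, only the normalization of $\nu_D$ is therefore differentiated. After symmetrizing in the two replicas, we get
$$\mathbf E\sum_i(a_i\cdot u+\delta|u|^2e_i)f_i=-\mathbf E\Big[d\sum_if_i^1f_i^2\Big]. \tag{D6}$$

Use $\delta e_i=\delta^2(z_i+a_i\cdot u)$ and put $\Xi=(1+\delta^2|u|^2)u$. The left side of (D6) becomes
$$-\mathbf E[\Xi\cdot\nabla(\Gamma+U)]+\delta^2\,\mathbf E\Big[|u|^2\sum_iz_if_i\Big].$$
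Integration by parts in $u$ turns the first term into $\mathbf E[\operatorname{div}\Xi-\Xi\cdot\nabla U]=O(N/\delta)$. By (D3) and (B5), the second term is $-M_B\delta^2(4\kappa\mathcal E'-2\mathcal E+o(1))$.

Divide (D6) by $-M_B\delta^2$, and use (D3) and $\mathbf E[d]\le C\delta^3$ on its right side. This gives
$$\frac{\mu_B}{\sqrt2\,\delta^3}\,\mathbf E[-d\,k'(d)]=4\kappa\mathcal E'-2\mathcal E+o(1). \tag{D7}$$

*Conclusion.* Subtracting (D7) from (D5) yields
$$\frac{\mu_B}{\sqrt2\,\delta^3}\,\mathbf E[1-k(d)+d\,k'(d)]=2(\mathcal E-\kappa\mathcal E')+o(1).$$
For $\kappa>1$, the constant on the right is positive by Lemma 4(c). On the left,
$$1-k(d)+d\,k'(d)=\int_0^ds\,k''(s)\,ds\le\tfrac38d^2 .$$
Thus $\mathbf E[d^2]\ge c\delta^3$. Up to an exponentially small error, (D2) gives
$$\mathbf E[d^2]\le d_0\,\mathbf E[d]+C\,\mathbf P(d\ge d_0).$$
For a small constant $d_0$, (D5) now implies $\mathbf P(d\ge d_0)\ge c\delta^3$. Finally, $\operatorname{Var}_{\mathbf P}(d)\ge c\delta^3-C\delta^6$. Since $\delta^3\asymp\alpha^{-3/5}$, this proves (ii).

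### D.3 Replica symmetry for $\kappa<1$

*There is one valley.* Apply Lemmas 4(d) and 6 to a grid of values of $|v|$ with spacing $\delta$, and interpolate by (B2). Overwhelmingly, for all $m\pm v\in\mathcal B$,
$$H(m+v)+H(m-v)\le\frac{2\kappa}3-(1-\sqrt\kappa)^2|v|^2+C\eta. \tag{D8}$$
Together with (B4), this shows that $\mathcal O$ lies in a ball $\mathcal B_*$ of radius $C\sqrt\eta$ around $u_*$. By (B2), $H\ge\kappa/3-\delta^{1/7}$ on $\mathcal B_*$. For $u\in\mathcal B_*$ and any unit vector $v$, (D8) therefore gives
$$\ell^2[H(u+v/\ell)+H(u-v/\ell)-2H(u)]\le-(1-\sqrt\kappa)^2+o(1). \tag{D9}$$

*The valley is concave.* We compare (D9) with $\partial_v^2H=\delta^{-2}\hat E[\phi''(z)W^2]$. Put
$$F=\phi''(z)\min(W^2,\ell^2)-\ell^2[\phi(z+W/\ell)+\phi(z-W/\ell)-2\phi(z)].$$
By Lemma 5(d), $\partial_v^2H$ differs from the left side of (D9) by $\delta^{-2}\hat EF+O(\delta^2\ell)$.

The function $F$ and its Lipschitz constant are $O(\ell^2)$. Taylor's formula and (B1) give $\bar E[F^2]\le C\ell^{-4}$. Lemma 5(b) thus yields $\delta^{-2}(\hat EF-\bar EF)=o(1)$.

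Also $\delta^{-2}\bar EF=o(1)$. Indeed, the Hessian of $\delta^{-2}\mathbb ES$ is $-I+o(1)$ throughout $\mathcal B$, and truncating $W^2$ costs $O(\delta^{-2}e^{-\ell^2/3})$. We conclude that
$$\nabla^2H\preceq-\tfrac12(1-\sqrt\kappa)^2I\qquad\text{on }\mathcal B_* .$$

*Concentration.* Since $\nabla^2\log S\preceq\nabla^2S/S$ and $U$ is convex, $\Gamma$ is $c_\alpha N$-strongly concave on $\mathcal B_*$. By the Brascamp–Lieb inequality, an $L$-Lipschitz function has variance at most $C_\alpha L^2/N$ under $\nu_D$ restricted to $\mathcal B_*$. With (D1), this gives
$$\mathbb E_D\operatorname{Var}(d\mid D)\le C_\alpha/N .$$

It remains to control the dependence on $D$. The derivative of $\langle d\rangle$ along a Euclidean unit vector $(\dot e,\dot A)$ in the data space is
$$2\operatorname{Cov}\big(d,\ \dot\Gamma(u^1)\mid D\big),\qquad\dot\Gamma(u)=f(u)\cdot(\dot e/\delta-\dot Au).$$
On $\mathcal B_*$, both $|f|$ and the Lipschitz constant of $f$ are at most $C_\alpha\sqrt N$. Hence $\dot\Gamma$ is $C_\alpha\sqrt N$-Lipschitz there. The derivative is therefore at most $C_\alpha/\sqrt N$ in absolute value, uniformly in the direction. Exceptional data are negligible by Sec. D.1, so the Gaussian Poincaré inequality gives $\operatorname{Var}_D\langle d\rangle\le C_\alpha/N$. Adding the two variances proves (i). ∎

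## Appendix E: Proof of Proposition 3

Put $\sigma^2=1/\beta+|\tilde w|^2/N$. The average over $\tilde X$ is a Gaussian integral, and shows that $\nu_D$ has density proportional to
$$\sigma^{-M}\exp\Big(-\frac{|y-Xw|^2}{2\sigma^2}-\beta\lambda(\|w\|_1+\|\tilde w\|_1)\Big).$$
For large $\alpha$ we have $2\le\beta\lambda\le\sqrt\alpha$.

Overwhelmingly, this expression is at least $e^{-CM}$ on the unit-volume set $w\in w_0+[0,1]^N$, $\tilde w\in[1,2]^N$. Its integral over $\{\sigma>K\}$ is at most $K^{-M}$. For a large constant $K$, we thus have $\sigma\le K$ overwhelmingly.

Let $w_{\rm LS}$ be the least squares estimator, and put $v=w-w_{\rm LS}$. Overwhelmingly, $X^\top X\succeq(\alpha/2)I$. Given $\tilde w$, the law of $v$ is $\mathcal N(0,\sigma^2(X^\top X)^{-1})$ reweighted by the exponential of a $\sqrt{\alpha N}$-Lipschitz function.

For $\sigma\le K$, Jensen's inequality bounds the density relative to this Gaussian by $\exp(\sqrt{\alpha N}\,|v|+CN)$. The Gaussian probability of $\{|v|>s\}$ is at most $\exp(CN-c\alpha s^2)$. Hence $|v|^2\le CN/\alpha$ overwhelmingly. Applying this to both replicas gives $d\le C\beta/\alpha\le C\alpha^{-3/5}$. ∎
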